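# Regularized Policy Iteration under Unknown and Unobserved Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted reinforcement learning with finitely many actions and a known initial distribution. Each transition is a known measurable function of the state, the action and a hidden noise variable, drawn afresh at every step from an unknown law. The noise may encode a whole deterministic system, so the dynamics need not be known. Our only structural assumption is that the noise law lies within a known relative entropy $K\ge1$ of a prior. The value functions then need not be smooth, and the transition kernel cannot in general be estimated.

With effective horizon $H$, our policy iteration algorithm uses $\tilde O(CKH^5/\epsilon^4)$ possibly dependent transitions to come within $\epsilon$, in normalized return, of every policy whose own concentrability is at most $C$. The state and noise spaces enter the bound only through $K$ and $C$. A worst-case lower bound of order $CKH/\epsilon^4$ shows that the dependence on $C$, $K$ and $\epsilon$ is optimal up to logarithms. An active variant has the same rate under coverability. Under these coverage conditions we obtain polynomial sample complexity for factored systems with arbitrarily correlated noise, and for Lipschitz parametric systems with arbitrary parameter noise, including chaotic ones. The algorithms are not computationally efficient.

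## 1 Introduction

Reinforcement learning (RL) in a large state space is possible only when the problem has some regularity. Farahmand, Ghavamzadeh, Szepesvári and Mannor [5] proposed regularization as the way to exploit it. They asked for methods that benefit from smoothness, sparsity or irrelevant inputs as regression methods do, and for smoothness they proved that RL attains the regression rate. Their theorem needs a function space that contains the value functions and on which the Bellman operators are bounded.

However, what one usually knows about a problem concerns its dynamics, and the Bellman operator does not preserve such knowledge. If every state variable depends on three others, the value function still depends on all of them. Smooth dynamics can produce value functions with kinks, and chaotic dynamics can produce nowhere differentiable ones. Estimating the transition kernel is no remedy unless the noise is also simple. Even when the next state is independent of the present one, learning its law on $\{0,1\}^D$ takes exponentially many samples. We therefore ask: *is regularity of the noise-free system enough, when the noise is arbitrary and is never observed?*

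In this paper we show that it is, if regularity is measured by description length and the data cover a good policy. We write a transition as $(R,X')=F(X,A,\xi)$, where $F$ is known and $\xi$ has an unknown law $\mu^\star$ with $\mathrm{KL}(\mu^\star\|\mu_0)\le K$. For example, $\xi$ may select a member of a finite class $\mathcal F$ of deterministic systems, and then $K=\log|\mathcal F|$ works for every $\mu^\star$. Given $K$, the initial distribution and $n$ transitions, our algorithm returns a randomized policy $\hat\pi$ whose normalized return satisfies

$$v(\pi)-v(\hat\pi)=\tilde O\Big(H^{5/4}\big(C(\pi)K/n\big)^{1/4}\Big)\quad\text{simultaneously for all policies }\pi .$$

Here $C(\pi)$ measures how well the data cover $\pi$ alone. Up to logarithms and a factor $H$, the same loss is unavoidable in a problem with a single decision, which one regression would solve. In this worst-case sense RL costs no more than regression, with no assumption on the value functions. We also give an active algorithm, and we show that some coverage condition is necessary.

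To our knowledge, no earlier result covers this model. Value-based guarantees assume that a given class is closed under Bellman updates [2, 5, 19], or they assume realizability together with a strong form of coverage [21]. Realizability and ordinary concentrability do not suffice [6, 9]. Recent nonparametric rates require smooth Bellman updates or smooth transition densities [15, 8]. Model-based pessimism [17] needs only one covered policy, but it estimates the kernel in total variation. The closest model is the exogenous-noise MDP of Wan et al. [18], which is a linear mixture model [3]. Those results need no coverage, but they are polynomial in the number of noise values. Ours is at most logarithmic in that number, which may be infinite.

We use several known ideas. The nested loss comes from [2, 5]. The combination of a pessimistic critic with exponential weights comes from [19, 22], and the device of ignoring small disagreements from [1]. Fixing the noise to obtain a deterministic scenario goes back to [16]. Replacing a mixture by a sample is Maurey's argument, in the relative-entropy form of [13], and $n^{-1/4}$ is the rate of convex aggregation [10]. The active algorithm follows [14, 20]. The main new step is to improve the policy using a *single* sampled scenario per iteration, in the spirit of randomized play in matrix games [7]. An entire run of policy iteration then carries no more information about the data than one critic does, so the same data can be reused throughout.

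## 2 Preliminaries

All spaces are standard Borel, and $\nu g$ denotes $\int g\,d\nu$. The state space is $\mathcal X$, the action set $\mathcal A$ has $M\ge2$ elements, and $\mathcal Z=\mathcal X\times\mathcal A$. Given $z\in\mathcal Z$, the reward and next state $(R,X')\in[0,1]\times\mathcal X$ have law $P(\cdot|z)$. The discount factor is $\gamma\in(0,1)$, the effective horizon is $H=1/(1-\gamma)$, and the initial distribution is $\rho$.

Policies may be randomized and history dependent. Let $d_h^\pi$ be the law of $(X_h,A_h)$ under $\pi$, and put

$$d^\pi=(1-\gamma)\sum_{h\ge0}\gamma^hd_h^\pi,\qquad v(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{h\ge0}\gamma^hR_h\in[0,1],\qquad v^*=\sup_\pi v(\pi).$$

The Bellman backup of $V:\mathcal X\to[0,1]$ is $(BV)(z)=\mathbb E[(1-\gamma)R+\gamma V(X')\mid z]$.

**Assumption A1 (Hidden Noise).** The learner knows $\gamma$, $\rho$, a measurable map $F=(r,f):\mathcal Z\times\Xi\to[0,1]\times\mathcal X$, a probability measure $\mu_0$ on $\Xi$, and numbers $K\ge1$ and $\zeta\ge0$. There is an unknown law $\mu^\star$ with $\mathrm{KL}(\mu^\star\|\mu_0)\le K$ such that, for every $z$, the law of $F(z,\xi)$ under $\xi\sim\mu^\star$ is within total variation distance $\zeta$ of $P(\cdot|z)$.

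The well-specified case is $\zeta=0$. Unknown parts of the dynamics are included in $\xi$. Note that $\mu^\star$ is the law of a variable that is redrawn at every step. It is not a posterior over a small set of models, and the set of admissible kernels is very large. For example, take $X'=\xi\in[0,1]$, a uniform prior and $K=1$. Every density bounded by 2 is then admissible, so no estimator of $P$ is uniformly consistent in total variation.

Write $(B_\xi V)(z)=(1-\gamma)r(z,\xi)+\gamma V(f(z,\xi))$ and $B_\mu=\int B_\xi\,\mu(d\xi)$. Let $\mathcal B$ be a countable subset of $\{\mu:\mathrm{KL}(\mu\|\mu_0)\le K\}$ that is dense in total variation. It exists because $L^1(\mu_0)$ is separable. An approximate optimizer over $\mathcal B$ always means the first one in a fixed enumeration, which makes all choices measurable.

Besides Hoeffding's lemma and inequality, we use two standard facts. The first is the Donsker–Varadhan inequality: for probability measures $p,p_0$ and bounded $g$,

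$$pg\le\mathrm{KL}(p\|p_0)+\log p_0e^g. \tag{1}$$

The second is [4, Theorem 2.2]. For any $m$ gain vectors in $[0,1]^M$, exponential weights with a uniform start and step size $\sqrt{8\log M/m}$ has regret at most $\sqrt{(m/2)\log M}$ against every action.

## 3 Approximate Policy Evaluation

Fix integers $N,m\ge1$ and a tolerance $\alpha\in(0,1]$. Their values are given in Section 4.

### 3.1 Value Functions Generated by Noise

A *table* is an array $\omega=(\xi_{h,j})$ of elements of $\Xi$, with $0\le h<N$ and $1\le j\le m$. Its row $h$ defines the operator $B_{\omega,h}=\frac1m\sum_jB_{\xi_{h,j}}$. For a Markov policy $\pi=(\pi_0,\dots,\pi_{N-1})$, taken to act uniformly from time $N$ on, define

$$V_N^{\pi,\omega}=0,\qquad Q_h^{\pi,\omega}=B_{\omega,h}V_{h+1}^{\pi,\omega},\qquad V_h^{\pi,\omega}(x)=\sum_a\pi_h(a|x)Q_h^{\pi,\omega}(x,a).$$

We also allow the symbol $\pi=*$, for which $V_h^{*,\omega}(x)=\max_aQ_h^{*,\omega}(x,a)$. All these functions take values in $[0,1]$, and $V_{h+1}^{\pi,\omega}$ depends only on the rows after $h$.

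We write $\omega\sim\mu$ when the entries are independent with law $\mu$. A *scenario* $\sigma$ is a table with constant rows. To draw a scenario from $\mu$ means to draw its $N$ row values independently from $\mu$. If $\sigma$ and $\omega$ are both drawn from $\mu$ and $\pi$ is a fixed Markov policy, then

$$\mathbb E_\sigma Q_h^{\pi,\sigma}=\mathbb E_\omega Q_h^{\pi,\omega}. \tag{2}$$

Indeed, the rows are independent, so both sides solve the linear recursion above with $B_\mu$ in place of $B_{\omega,h}$.

Averages of these functions take the place of the Sobolev space of [5], and the relative entropy of the averaging law takes the place of the norm. When $\zeta=0$, a Bellman backup adds one independent draw from $\mu^\star$ to a random scenario, which raises the relative entropy by at most $K$. The closure property assumed in [5] thus has a counterpart that holds by construction.

### 3.2 One-Sided Bellman Residual Minimization

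Modified Bellman residual minimization [2, 5] compares a candidate $Q$ with an auxiliary function $g$ on a sampled target $Y$. Its loss is

$$(Q-Y)^2-(g-Y)^2=2w(Y-Q)-w^2,\qquad w=g-Q.$$

We keep only one sign of $w$, and we ignore disagreements of order $\alpha$.

Let $s=1$ if $\pi$ is a Markov policy and $s=-1$ if $\pi=*$. Write $Q_h,V_h$ for $Q_h^{\pi,\omega},V_h^{\pi,\omega}$. For an auxiliary table $\omega'$, put

$$\Delta_h=s\,(B_{\omega',h}V_{h+1}-Q_h),\qquad w=\Big(\max_{h<N}\Delta_h-4\alpha\Big)_+ .$$

For a transition $(Z_i,R_i,X_i')$, let $h_i$ be the smallest maximizer of $\Delta_h(Z_i)$. Put $w_i=w(Z_i)$ and $Y_i=(1-\gamma)R_i+\gamma V_{h_i+1}(X_i')$. The loss of a candidate noise law $\mu$ is

$$L(\pi,\mu)=\sup_{\mu'\in\mathcal B}\ \mathbb E_{\omega\sim\mu,\ \omega'\sim\mu'}\,\hat L,\qquad \hat L=\sum_i\Big[2w_i\big(s(Y_i-Q_{h_i}(Z_i))-2\alpha\big)-w_i^2\Big], \tag{3}$$

where the two tables are independent and the data are held fixed. This loss will control the excess residual

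$$u^{\pi,\omega}=\Big(\max_{h<N}s\,(BV_{h+1}-Q_h)-6\alpha\Big)_+ . \tag{4}$$

## 4 Regularized Policy Iteration Algorithms

Let $n\ge2$ and $\delta\in(0,1]$. For a coverage level $C\ge1$, set

$$\ell=\log\frac{4nMH}{\delta},\qquad \alpha=\zeta+\Big(\frac{CHK\ell^2}{n}\Big)^{1/4},\qquad \lambda=\frac{HC}{n\alpha},$$

$$N=\lceil H\log n\rceil,\qquad m=\lceil\ell/\alpha^2\rceil,\qquad \eta=\sqrt{8\log M/m},\qquad I=NmK .$$

We use only levels with $\alpha\le1$. Then $N\le H\ell$ and $m\le2\ell/\alpha^2$, and so

$$2\le\ell\le I,\qquad \lambda I\le2H\alpha,\qquad \gamma^N\le\frac1n\le\alpha-\zeta,\qquad 2Ne^{-2m\alpha^2}\le\frac1n. \tag{5}$$

The batch algorithm evaluates a policy pessimistically, by minimizing

$$U(\pi,\mu)=\mathbb E_{\omega\sim\mu}\,\rho V_0^{\pi,\omega}+\lambda L(\pi,\mu)$$

over $\mu\in\mathcal B$. Together with (3), this is a pair of nested problems, each regularized by a relative-entropy constraint.

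> Let $\pi^{(1)}$ be the uniform policy.
>
> **For** $t=1,\dots,m$:
> 1. Choose $\mu_t\in\mathcal B$ that minimizes $U(\pi^{(t)},\cdot)$ to within $\alpha$.
> 2. Draw one scenario $\sigma_t$ from $\mu_t$.
> 3. For $h<N$, set $\pi_h^{(t+1)}(a|x)\propto\pi_h^{(t)}(a|x)\exp\big(\eta\,Q_h^{\pi^{(t)},\sigma_t}(x,a)\big)$.
>
> Draw $\tau$ uniformly from $\{1,\dots,m\}$ and **return** $\pi^{(\tau)}$.

Table 1: Policy iteration at coverage level $C$.

Let $\mathbb E_{\rm alg}$ denote expectation over these draws, with the data fixed. Let $\hat\pi_C$ be the randomized policy that makes the draws at time zero and then follows $\pi^{(\tau)}$. Its return is $v(\hat\pi_C)=\mathbb E_{\rm alg}v(\pi^{(\tau)})$. Its *certificate* is

$$\hat v_C=\mathbb E_{\rm alg}U(\pi^{(\tau)},\mu_\tau)-12H\alpha,$$

which is a function of the data. The *batch algorithm* considers all $C\in\{1,2,4,\dots\}$ with $\alpha\le1$, together with the uniform policy, whose certificate is 0. It returns the pair $(\hat\pi,\hat v)$ with the largest certificate.

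Step 2 is essential to the rate. By (2), a scenario is as good as a table on average, and its relative entropy is $m$ times smaller. With whole tables in step 3, our analysis would give only $n^{-1/6}$.

The *active algorithm* is given $C$, uses $\delta=1$, and runs $n$ episodes. In episode $i$ it computes $L$ from the $i-1$ transitions stored so far, and chooses $\mu_i\in\mathcal B$ that maximizes

$$\mathbb E_{\omega\sim\mu}\,\rho V_0^{*,\omega}-\lambda L(*,\mu)$$

to within $\alpha$. It draws $\omega_i\sim\mu_i$ and, starting from $\rho$, follows the policy $\pi^{(i)}$ that is greedy for $(Q_h^{*,\omega_i})_{h<N}$. After each step it stops with probability $1-\gamma$. It stores only the last transition, so $Z_i\sim d^{\pi^{(i)}}$.

## 5 Theoretical Analysis of the Algorithms

This section states the results, and the appendix proves them.

**Assumption A2 (Sampling).** The data are $(Z_i,R_i,X_i')$ for $i\le n$. Given the earlier triples and $Z_i$, the pair $(R_i,X_i')$ has law $P(\cdot|Z_i)$.

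Fix any filtration $(\mathcal H_i)$ to which $(Z_i)$ is adapted, and let $\nu_i$ be the law of $Z_i$ given $\mathcal H_{i-1}$. Define

$$\nu=\frac1n\sum_i\nu_i,\qquad C(\pi)=\int\Big(\frac{\mathrm d d^\pi}{\mathrm d\nu}\Big)^2\mathrm d\nu\ \ge1,$$

with $C(\pi)=\infty$ if the density does not exist. If $d^\pi\le C\nu$, then $C(\pi)\le C$. For i.i.d. data and the natural filtration, $\nu$ is the sampling distribution. For a single trajectory it is an average of one-step predictive laws, and no mixing condition is imposed. The algorithms do not know $\nu$.

We first bound the evaluation error, then propagate it, and then combine the two. Fix $\bar\mu\in\mathcal B$ within total variation distance $1/n$ of $\mu^\star$.

**Theorem 1 (Policy Evaluation Error).** *Assume A1 and A2, and compute $L$ from the first $n'\le n$ transitions. For each fixed Markov policy $\pi$, and for $\pi=*$, there is a random variable $\Phi(\pi)$ with $\mathbb Ee^{\Phi(\pi)}\le3$ such that*

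$$L(\pi,\bar\mu)\le3I+\Phi(\pi), \tag{6}$$

$$\mathbb E_{\omega\sim\mu}\sum_{i\le n'}\nu_i\big[(u^{\pi,\omega})^2\big]\le4L(\pi,\mu)+28I+6\Phi(\pi)\qquad\text{for all }\mu\in\mathcal B. \tag{7}$$

Thus a law close to the true one has small loss, and every law with small loss has small excess residuals where the data lie.

**Lemma 2 (Error Propagation).** *Let $v_N(\pi)$ be the part of $v(\pi)$ earned before time $N$. For every policy $\pi$ we have $0\le v(\pi)-v_N(\pi)\le\gamma^N$. For all $V_0,\dots,V_N:\mathcal X\to[0,1]$ with $V_N=0$,*

$$v_N(\pi)=\rho V_0+\sum_{h<N}\gamma^hd_h^\pi(BV_{h+1}-V_h).$$

**Theorem 3 (Convergence Result).** *Assume A1 and A2. With probability at least $1-\delta$, the batch algorithm satisfies, simultaneously for all policies $\pi$,*

$$v(\hat\pi)\ \ge\ \hat v\ \ge\ v(\pi)-50H\left[\zeta+\Big(\frac{C(\pi)HK\ell^2}{n}\Big)^{1/4}\right].$$

Three features deserve mention. First, only the competing policy has to be covered, and its coefficient need not be known. Second, the model error $\zeta$ is not multiplied by that coefficient. Third, a user who does not know $K$ can fix a target accuracy and a coverage level, and take the largest $K$ that the sample size permits.

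**Theorem 4 (Active Learning).** *Assume A1. Suppose that some probability measure $\nu^*$, unknown to the learner, satisfies $d^\pi\le C\nu^*$ for all $\pi$. If $\alpha\le1$, the active algorithm satisfies*

$$\frac1n\sum_{i\le n}\mathbb E\big[v^*-v(\pi^{(i)})\big]\le(36+2\log n)\,H\left[\zeta+\Big(\frac{CHK\ell^2}{n}\Big)^{1/4}\right].$$

We now translate regularities of the noise-free system into values of $K$. A *deterministic system* is a measurable map $\mathcal Z\to[0,1]\times\mathcal X$.

**Corollary 5.** *Suppose that at each step the MDP applies a deterministic system drawn afresh from an arbitrary unknown law on a known class $\mathcal F$. Theorems 3 and 4 hold with the following choices in place of A1, where $K$ is rounded up to 1 if necessary.*

1. *If $\mathcal F$ is finite, take $K=\log|\mathcal F|$ and $\zeta=0$. If $\mathcal F$ is countable, with code lengths satisfying $\sum_ge^{-|g|}\le1$, then $K$ may be any known bound on the expected code length.*

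2. *Let $\mathcal X=\{0,1\}^D$, with a known reward function. Let $\mathcal F$ consist of all systems in which each next bit depends on the action and at most $k$ current bits. Take $K=D(k\log D+M2^k)$ and $\zeta=0$.*

3. *Let $\mathcal X$ be a metric space. Suppose that the reward and next state of each system are $\Lambda$-Lipschitz in the state, with $\Lambda\ge1$. Let $\mathcal N(t)$ be the size of a smallest $t$-net in $\mathcal F$, for the larger of the uniform distances between rewards and between next states. Take $\zeta=1/n$ and*
$$K=\log\mathcal N\big(n^{-1}(9\ell n\Lambda)^{-N}\big).$$

In part 1, a single code can combine many kinds of regularity, and different noise values may use different kinds. In part 2, the noise chooses all update rules and all parent sets jointly. The conditional independence of the next bits, which is part of the usual definition of a factored MDP [11], is not needed.

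In part 3, a class with $p$ parameters typically has $\log\mathcal N(t)\le p\log(c/t)$. For such a class, $\tilde O(CpH^6/\epsilon^4)$ transitions suffice. The constant $\Lambda$ appears only inside a logarithm, so the dynamics may be chaotic.

**Theorem 6 (Lower Bounds).**

*(a) Let $\gamma\ge1/2$, $C\ge4$, $K\ge1$ and $0<\epsilon\le1/16$. There are $F,\mu_0,\rho,\nu$, with two actions and $\log|\Xi|\le4K\log(1/\epsilon)$, for which the following holds. For every learner that uses*

$$n\le2^{-20}\,CHK/\epsilon^4$$

*i.i.d. transitions with $Z_i\sim\nu$, some MDP satisfies A1 with $\zeta=0$, has an optimal policy with $d^{\pi^*}\le C\nu$, and gives $\mathbb E[v^*-v(\hat\pi)]\ge\epsilon$.*

*These MDPs also satisfy the hypothesis of Theorem 4 with $C=4$. In its protocol, every learner has expected average loss at least $\epsilon$ on one of them when $n\le2^{-20}HK/\epsilon^4$.*

*(b) For $D\ge1$ and $H=2(D+1)$, there is a family of MDPs satisfying A1 with $K=1$ and $\zeta=0$ with the following property. Every learner that samples fewer than $2^{D-1}$ transitions, at adaptively chosen state-action pairs, has expected loss at least $1/8$ on some member.*

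Part (a) shows that Theorem 3 has the right dependence on $C$, $K$ and $n$. By the bound on $|\Xi|$, so does its version for finite classes, up to logarithms. Part (b) shows that coverage cannot simply be dropped, even when the learner has a generative model.

## 6 Conclusions and Future Work

We showed that a short description of the noise-free system makes a stochastic control problem learnable from any data that cover a good policy. Neither the noise law nor the transition kernel has to be estimated. Up to logarithms and powers of the horizon, the worst-case sample complexity is $CK/\epsilon^4$.

Several questions remain. The horizon enters our upper bound as $H^5$ and our lower bound as $H$. The rate $n^{-1/4}$ is optimal in the worst case over $F$, while particular models allow faster rates. Corollary 5(3) is useful for classes with polylogarithmic metric entropy, but it gives no polynomial rate for dynamics of finite smoothness. Finally, our results are statistical. Even with a known noise law, planning through black-box calls to $F$ can require exponentially many calls in $H$ [12], so efficient versions will need further structure.

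## Appendix: Proofs

Assumption A1 and (5) give

$$\|B_{\bar\mu}V-BV\|_\infty\le\alpha \tag{8}$$

for all measurable $V:\mathcal X\to[0,1]$. The proofs of Theorems 1, 3 and 4 use the relation between $P$ and $\mu^\star$ only through (8), applied to the functions $V_h^{\pi,\omega}$.

### Proof of Theorem 1

Fix $\pi,\omega,\omega'$. Then $w$ and $u=u^{\pi,\omega}$ are nonrandom functions with values in $[0,1]$, and $h_i$ is a function of $Z_i$. Put

$$e_h=s(BV_{h+1}-Q_h),\qquad \varepsilon_i=s\big(Y_i-BV_{h_i+1}(Z_i)\big),$$

$$S_\pm=\sum_i\big(\pm2w_i\varepsilon_i-\tfrac12w_i^2\big),\qquad S_0=\sum_i\big(\tfrac12\nu_i[u^2]-u(Z_i)^2\big).$$

Given the earlier triples and $Z_i$, the variable $\varepsilon_i$ has mean zero and lies in an interval of length one. Applying Hoeffding's lemma successively gives $\mathbb Ee^{S_\pm}\le1$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we also have $\mathbb E[e^{-u(Z_i)^2}|\mathcal H_{i-1}]\le e^{-\nu_i[u^2]/2}$, and hence $\mathbb Ee^{S_0}\le1$. Define

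$$\Phi(\pi)=\log\mathbb E_{\omega,\omega'\sim\mu_0}\big[e^{S_+}+e^{S_-}+e^{S_0}\big].$$

By Fubini's theorem, $\mathbb Ee^{\Phi(\pi)}\le3$.

From now on the data are fixed. For $\mu,\mu'\in\mathcal B$, the joint law of the two tables has relative entropy at most $2I$ with respect to their law under the prior. So (1) gives

$$\mathbb E_{\omega\sim\mu,\ \omega'\sim\mu'}S\le2I+\Phi(\pi)\qquad\text{for }S\in\{S_+,S_-,S_0\}. \tag{9}$$

Put $t_i=e_{h_i}(Z_i)-2\alpha\in[-3,1]$. By (3),

$$\hat L-S_+=\sum_i\big(2w_it_i-\tfrac12w_i^2\big),\qquad \hat L+S_-=\sum_i\big(2w_it_i-\tfrac32w_i^2\big). \tag{10}$$

*Proof of (6).* Let $\omega\sim\bar\mu$. Given the rows after $h$, the value $Q_h(Z_i)$ is an average of $m$ independent variables in $[0,1]$ with mean $B_{\bar\mu}V_{h+1}(Z_i)$. Call $i$ bad if $|e_h(Z_i)|>2\alpha$ for some $h$. By Hoeffding's inequality, (8) and (5), each $i$ is bad with probability at most $1/n$.

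In the first sum of (10), a bad index contributes at most 2, and any other index contributes at most 0. By (9), $\mathbb E\hat L\le2I+\Phi(\pi)+2$ for every $\mu'$. This proves (6), since $I\ge2$.

*Proof of (7).* Let $\omega\sim\mu$ and $\omega'\sim\bar\mu$. Now call $i$ bad if $|\Delta_h(Z_i)-e_h(Z_i)|>2\alpha$ for some $h$. We have $\Delta_h-e_h=s(B_{\omega',h}-B)V_{h+1}$. The same argument, conditionally on $\omega$, shows that the number $n_{\rm bad}$ of bad indices has mean at most 1.

If $i$ is not bad, then $t_i\ge\Delta_{h_i}(Z_i)-4\alpha$, so $w_it_i\ge w_i^2$. Also $\max_h\Delta_h(Z_i)\ge\max_he_h(Z_i)-2\alpha$, so $w_i\ge u(Z_i)$. Such an index contributes at least $u(Z_i)^2/2$ to the second sum of (10). A bad index contributes at least $-15/2\ge u(Z_i)^2/2-8$. Therefore

$$\sum_i\nu_i[u^2]=2S_0+2\sum_iu(Z_i)^2\le2S_0+4\hat L+4S_-+32\,n_{\rm bad}.$$

Take expectations over the tables. By (9) and (3), the right side becomes at most $4L(\pi,\mu)+6(2I+\Phi(\pi))+32$, which proves (7). ∎

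### Proof of Lemma 2

Rewards lie in $[0,1]$, which gives the first claim. Next,

$$d_h^\pi(BV_{h+1}-V_h)=\mathbb E_\pi\big[(1-\gamma)R_h+\gamma V_{h+1}(X_{h+1})-V_h(X_h)\big].$$

Multiplying by $\gamma^h$ and summing over $h<N$ gives $v_N(\pi)-\rho V_0$. ∎

### Proof of Theorem 3

Fix a level $C$ with $\alpha\le1$.

*Step 1: the information in a run.* The policy $\pi^{(\tau)}$ is a fixed function of $(\tau,\sigma_1,\dots,\sigma_m)$. The data affect only the law of the scenarios. Let $\mathbb E_0$ denote expectation when $\tau$ is uniform and all scenarios are drawn independently from $\mu_0$. This law does not depend on the data, so Theorem 1 gives $\mathbb E\,\mathbb E_0e^{\Phi(\pi^{(\tau)})}\le3$. By Markov's inequality,

$$\mathbb E_0e^{\Phi(\pi^{(\tau)})}\le e^\ell$$

except with probability $3e^{-\ell}\le\delta/n$. There are at most $n$ levels, so with probability at least $1-\delta$ this holds at all of them. Fix such data.

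Given the earlier scenarios, $\sigma_t$ has law $\mu_t^{\otimes N}$, whose relative entropy with respect to $\mu_0^{\otimes N}$ is at most $NK$. By the chain rule, the law of the whole run has relative entropy at most $mNK=I$ with respect to the law behind $\mathbb E_0$. So (1) gives

$$\mathbb E_{\rm alg}\Phi(\pi^{(\tau)})\le I+\ell\le2I. \tag{11}$$

*Step 2: the certificate is valid.* Let $\pi$ be a Markov policy and $\omega\sim\bar\mu$. We have $d_h^\pi V_h=d_h^\pi Q_h$, and the mean of $Q_h$ given the later rows is $B_{\bar\mu}V_{h+1}$. Lemma 2 and (8) therefore give $\mathbb E_\omega\rho V_0^{\pi,\omega}\le v(\pi)+H\alpha$. By the choice of $\mu_t$ and by (6),

$$U(\pi^{(t)},\mu_t)\le v(\pi^{(t)})+H\alpha+\lambda\big(3I+\Phi(\pi^{(t)})\big)+\alpha.$$

Averaging and using (11) and (5), we obtain $\mathbb E_{\rm alg}U(\pi^{(\tau)},\mu_\tau)\le v(\hat\pi_C)+12H\alpha$. Thus $\hat v_C\le v(\hat\pi_C)$.

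*Step 3: the certificate is large.* Let $\pi^\circ$ be any policy with $C(\pi^\circ)\le C$. Define

$$G(\pi,\omega)=\sum_{h<N}\gamma^hd_h^{\pi^\circ}\big(Q_h^{\pi,\omega}-V_h^{\pi,\omega}\big).$$

For a Markov policy $\pi$, (4) gives $BV_{h+1}-Q_h\le6\alpha+u$ for every $h$, where $u=u^{\pi,\omega}$. Lemma 2 then gives

$$v(\pi^\circ)\le\alpha+\rho V_0^{\pi,\omega}+6H\alpha+H\,d^{\pi^\circ}u+G(\pi,\omega).$$

By the Cauchy–Schwarz inequality,

$$H\,d^{\pi^\circ}u\le H\sqrt{C\,\nu[u^2]}\le H\alpha+\frac\lambda4\sum_i\nu_i[u^2].$$

Take $\pi=\pi^{(t)}$, average over $\omega\sim\mu_t$, and apply (7):

$$v(\pi^\circ)\le U(\pi^{(t)},\mu_t)+8H\alpha+\lambda\big(7I+\tfrac32\Phi(\pi^{(t)})\big)+\mathbb E_{\omega\sim\mu_t}G(\pi^{(t)},\omega). \tag{12}$$

By (2), the last term is the conditional mean of $G(\pi^{(t)},\sigma_t)$ given the earlier scenarios. For each $(h,x)$, step 3 of Table 1 runs exponential weights on the gains $Q_h^{\pi^{(t)},\sigma_t}(x,\cdot)$. Hence, on every run,

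$$\frac1m\sum_tG(\pi^{(t)},\sigma_t)\le H\sqrt{\frac{\log M}{2m}}\le H\alpha.$$

Average (12) over $t$ and over the run. By (11) and (5), its third term contributes at most $10\lambda I\le20H\alpha$. Therefore

$$v(\pi^\circ)\le\mathbb E_{\rm alg}U(\pi^{(\tau)},\mu_\tau)+29H\alpha=\hat v_C+41H\alpha.$$

*Step 4: the choice of level.* All certificates are valid, so $v(\hat\pi)\ge\hat v\ge0$. The claim is trivial if $C(\pi^\circ)=\infty$. Otherwise take the power of two $C\in[C(\pi^\circ),2C(\pi^\circ))$. If its $\alpha$ is at most 1, Step 3 proves the claim, because $41\cdot2^{1/4}<50$. If its $\alpha$ exceeds 1, the error term in the theorem exceeds 1, and the claim follows from $\hat v\ge0$. ∎

### Proof of Theorem 4

Let $\mathcal H_{j-1}$ contain everything up to and including the choice of $\pi^{(j)}$, so that $\nu_j=d^{\pi^{(j)}}$. In episode $i$, apply Theorem 1 with $\pi=*$ and $n'=i-1$. Jensen's inequality gives $\mathbb E\Phi\le\log3\le I$. Write $W(\mu)=\mathbb E_{\omega\sim\mu}\rho V_0^{*,\omega}$ and $u_i=u^{*,\omega_i}$.

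Since $Q_h^{*,\omega}\le V_h^{*,\omega}$, Lemma 2 and (8) show that every policy has return at most $W(\bar\mu)+2H\alpha$. By the choice of $\mu_i$ and by (6),

$$v^*\le W(\mu_i)-\lambda L(*,\mu_i)+\lambda(3I+\Phi)+3H\alpha.$$

Under the greedy policy, $Q_h^{*,\omega_i}(X_h,A_h)=V_h^{*,\omega_i}(X_h)$. Lemma 2 and (4) therefore give

$$v(\pi^{(i)})\ge\rho V_0^{*,\omega_i}-6H\alpha-H\nu_iu_i.$$

Subtract, bound $-L(*,\mu_i)$ by (7), and take expectations. The terms in $I$ and $\Phi$ total at most $12.5\lambda I\le25H\alpha$. Hence

$$\mathbb E\big[v^*-v(\pi^{(i)})\big]\le34H\alpha+\mathbb E\Big[H\nu_iu_i-\frac\lambda4\sum_{j<i}\nu_j[u_i^2]\Big].$$

Let $p_i\le C$ be the density of $\nu_i$ with respect to $\nu^*$, and put $b_i=\sum_{j<i}p_j$. The last bracket is the $\nu^*$-integral of

$$Hp_iu_i-\tfrac\lambda4b_iu_i^2\le\min\{Hp_i,\ H^2p_i^2/(\lambda b_i)\}.$$

Fix a point of $\mathcal Z$. The indices with $b_i<C$ have $\sum p_i\le2C$. For the other indices $p_i/b_i\le1$, so $p_i^2/b_i\le2C\log(b_{i+1}/b_i)$, and these terms sum to at most $2C\log n$. The average of the brackets over $i$ is thus at most

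$$\frac{2HC}n+\frac{2H^2C\log n}{\lambda n}\le(2+2\log n)H\alpha,$$

where we used $C/n\le\alpha^4\le\alpha$. ∎

### Proof of Corollary 5

For part 1, take $\Xi=\mathcal F$ and $F(z,g)=g(z)$. Let $\mu_0$ be uniform in the finite case, and proportional to $e^{-|g|}$ in the countable case. The claim follows from $\mathrm{KL}(\mu^\star\|\mu_0)\le\mathbb E_{g\sim\mu^\star}\log(1/\mu_0(g))$.

For part 2, each bit has at most $D^k$ choices of parents and $2^{M2^k}$ choices of rule. Apply part 1.

For part 3, put $\Lambda_0=(9\ell n\Lambda)^N$. Let $\Xi\subset\mathcal F$ be a smallest $1/(n\Lambda_0)$-net, with the uniform prior. Let $\mu^\star$ be the image of the true law under rounding to the net. It suffices to check (8) for the functions $V_h^{\pi,\omega}$, where $\omega$ is any table and $\pi$ is either $*$ or a policy obtained from the uniform one by at most $m$ updates.

Suppose that all such functions at stage $h+1$ are $\kappa$-Lipschitz, with $\kappa\ge1$. Then every $Q_h(\cdot,a)$ is $\Lambda\kappa$-Lipschitz. Since $\eta m\le4\ell/\alpha\le4\ell n$, the accumulated exponents that define $\pi_h$ are $4\ell n\Lambda\kappa$-Lipschitz. Changing all exponents by at most $t$ changes the action distribution by at most $2t$ in the 1-norm. So $V_h$ has Lipschitz constant at most $(1+8\ell n)\Lambda\kappa\le9\ell n\Lambda\kappa$. The same bound clearly holds for $\pi=*$.

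By induction, all these functions are $\Lambda_0$-Lipschitz. Rounding therefore changes their backups by at most $1/n=\zeta$, and (8) follows. ∎

### Proof of Theorem 6

**(a)** Let $q=2^b$ be the largest power of two with $q\le1/(256\epsilon^2)$. Put $J=\lceil K\rceil\le2K$ and $\beta=1/(2\sqrt q)$.

*The system.* There are two absorbing states: a good one with reward 1 and a bad one with reward 0. The initial distribution is uniform on the $Jq$ start states $(j,x)$, where $1\le j\le J$ and $x\in\{0,1\}^b$. Start states give no reward. The noise is $\xi=(c_j,y_j)_{j\le J}$, with $c_j\in\{0,1\}$ and $y_j\in\{0,1\}^b$. Action $a\in\{0,1\}$ leads from $(j,x)$ to the good state if $a+c_j+\langle y_j,x\rangle$ is even, and to the bad state otherwise. The prior is uniform, and $\log|\Xi|=J\log(2q)\le4K\log(1/\epsilon)$.

*The noise laws.* Given signs $\theta_{j,x}\in\{\pm1\}$, expand

$$\beta\theta_{j,x}=\sum_y\varphi_{j,y}(-1)^{\langle y,x\rangle}.$$

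Parseval's identity gives $\sum_y\varphi_{j,y}^2=\beta^2$, so $\sum_y|\varphi_{j,y}|\le\sqrt q\,\beta=1/2$. Let the $J$ blocks of $\xi$ be independent. In block $j$, put mass $|\varphi_{j,y}|$ on the pair $(c,y)$ for which $(-1)^c$ is the sign of $\varphi_{j,y}$. Spread the remaining mass uniformly over all $2q$ pairs. The uniform part contributes zero to the mean of $(-1)^{c+\langle y,x\rangle}$, so

$$\Pr(\text{good}\mid(j,x),a)=\tfrac12\big(1+(-1)^a\beta\theta_{j,x}\big).$$

The $\chi^2$-divergence of a block from the uniform law is at most $2q\sum_y\varphi_{j,y}^2=1/2$. The total relative entropy is therefore at most $J/2\le K$, and A1 holds.

*The data.* Let $\nu$ spread mass $p=2/(CH)\le1/2$ uniformly over the pairs of a start state and an action. Let it put mass $(1-p)/2$ on each absorbing state with action 0. Consider an optimal policy that plays 0 after absorption. Its density with respect to $\nu$ is at most $2/(Hp)=C$ at start states and at most 4 at absorbing states.

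*The bound.* We use Assouad's argument. The laws of the data under two sign arrays that differ in one entry have relative entropy

$$\frac{np}{Jq}\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4np\beta^2}{Jq}=\frac{2n}{CHJq^2}\le\frac12,$$

where we used $q>2^{-9}\epsilon^{-2}$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under uniformly random signs, the learned policy thus takes the wrong action at each start state with probability at least $1/4$. A wrong action costs $\gamma\beta$. The expected loss is at least $\gamma\beta/4\ge1/(16\sqrt q)\ge\epsilon$.

*The active protocol.* Let $\nu^*$ spread mass $1-\gamma$ uniformly over the start pairs, and mass $\gamma$ uniformly over the four absorbing pairs. Then $d^\pi\le4\nu^*$ for all $\pi$. Whatever the policy, a stored transition comes from a given start state with probability $1/(HJq)$, and both actions give the same relative entropy. By the chain rule, the argument above applies with $p=1/H$ to every $\pi^{(i)}$. Averaging over $i$ proves the claim.

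**(b)** The states are the binary strings of length at most $D$, together with the two absorbing states of part (a). Strings give no reward. The process starts at the empty string, and each of the first $D$ actions is appended to it. The noise is $(c,y)\in\{0,1\}^{1+D}$, with the uniform prior. A string $x$ of length $D$ leads to the good state if $c+\langle y,x\rangle$ is even, and to the bad state otherwise.

For $x^\star\in\{0,1\}^D$, let $\mu^\star$ be the prior conditioned on $c+\langle y,x^\star\rangle$ being even. Its relative entropy is $\log2<1$. The good state is reached with probability 1 from $x^\star$, and with probability $1/2$ from every other string of length $D$.

Choose $x^\star$ uniformly, and count the string reached by the learned policy as one more query. Until $x^\star$ is queried, the observations have the same law as under the prior, where they are independent of $x^\star$. The policy therefore reaches $x^\star$ with probability at most $(n+1)2^{-D}\le1/2$. Missing it costs $\gamma^{D+1}/2\ge1/4$, so the expected loss is at least $1/8$. ∎

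## References

[1] P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. In *COLT*, 2024.

[2] A. Antos, Cs. Szepesvári, and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71:89–129, 2008.

[3] A. Ayoub, Z. Jia, Cs. Szepesvári, M. Wang, and L. Yang. Model-based reinforcement learning with value-targeted regression. In *ICML*, 2020.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] A.-m. Farahmand, M. Ghavamzadeh, Cs. Szepesvári, and S. Mannor. Regularized policy iteration. In *NIPS*, 2008. Extended version: Regularized policy iteration with nonparametric function spaces. *JMLR*, 17, 2016.

[6] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In *COLT*, 2022.

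[7] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18:53–58, 1995.

[8] H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

[9] Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. In *COLT*, 2024.

[10] A. Juditsky and A. Nemirovski. Functional aggregation for nonparametric regression. *Annals of Statistics*, 28:681–712, 2000.

[11] M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. In *IJCAI*, 1999.

[12] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

[13] J. Langford, M. Seeger, and N. Megiddo. An improved predictive accuracy bound for averaging classifiers. In *ICML*, 2001.

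[14] Z. Liu et al. Maximize to explore: One objective function fusing estimation, planning, and exploration. In *NeurIPS*, 2023.

[15] D. Maran, A. M. Metelli, M. Papini, and M. Restelli. Projection by convolution: Optimal sample complexity for reinforcement learning in continuous-space MDPs. In *COLT*, 2024.

[16] A. Y. Ng and M. I. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. In *UAI*, 2000.

[17] M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. In *ICLR*, 2022.

[18] J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.

[19] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. In *NeurIPS*, 2021.

[20] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. In *ICLR*, 2023.

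[21] T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.

[22] A. Zanette, M. J. Wainwright, and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. In *NeurIPS*, 2021.
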